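\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}^{1,2}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Closed-loop equilibria for mean-variance selection and variance hedging
with random coefficients: a short proof by change of num\'eraire}
\author{Claude}
\date{Autonomous unpublished manuscript}
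\maketitle

\begin{abstract}
T.~Wang constructed closed-loop equilibrium strategies for dynamic mean-variance
portfolio selection and variance hedging in a market with one stock and one
Brownian motion. The coefficients are bounded and adapted, the volatility is
bounded away from zero, and the interest rate and the market price of risk have
bounded Malliavin derivatives. We give a shorter proof under the same
hypotheses. We write down the equilibrium terminal wealth up to a constant,
replicate it, and keep the remaining capital in the zero-coupon bond. The
equilibrium inequality then follows from the It\^o isometry. Only two linear
backward equations with bounded coefficients have to be solved, and Wang's
Riccati system is recovered afterwards by explicit formulas.
\end{abstract}

\section{Introduction}

An investor who re-evaluates Markowitz's mean-variance criterion as time passes
will in general want to abandon the plan that was optimal at the start.
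Following Strotz \cite{Strotz}, one therefore looks for an equilibrium: a
strategy that cannot be improved, to first order, by a deviation of short
duration.

Two notions of equilibrium are in use. In the open-loop notion, the control
process is left unchanged after the deviation. It was studied by Hu, Jin and
Zhou \cite{HJZ1,HJZ2} and, with a random interest rate, in
\cite{WeiWang,WangU}. In the closed-loop notion, the feedback rule is left
unchanged. Markovian models were treated by Basak and Chabakauri \cite{BC1}, by
Bj\"ork, Murgoci and Zhou \cite{BMZ}, and more recently in \cite{LPT}.
Czichowsky \cite{Cz} developed a related notion of local efficiency for
semimartingale prices with zero interest rate. Minimizing the conditional
variance of a hedging error raises the same question of consistency; see
\cite{BC2}.

Wang \cite{Wang} obtained closed-loop equilibria for both problems when all
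coefficients, the interest rate included, are random. His proof passes through a
Riccati system of four backward stochastic differential equations (BSDEs). He
decouples a family of adjoint equations indexed by the time of deviation, and
solves the system by means of BMO martingales and the theory of BSDEs with
stochastic Lipschitz coefficients \cite{BrC}. Further estimates give the
integrability of the strategy and the passage to the limit. We know of no other
proof of this theorem.

Here we prove it, under Wang's hypotheses (H0), (H1) and (H3) recalled below, by
starting from the terminal wealth. Let $B$ be the price of the zero-coupon bond
maturing at $T$, and let $\kappa$ be the market price of risk minus the
volatility of $B$. For the cost $\Var_t[X(T)]-\gamma\E_t[X(T)]$, the strategy is:
\begin{center}
\emph{replicate the claim $\frac{\gamma}{2}\int_0^T\kappa\,dW$, and hold all
remaining wealth in the bond.}
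\end{center}
In units of the bond, a deviation adds an explicit stochastic integral to the
terminal wealth. Its first-order effects on the mean and on the variance cancel.
This has the following consequences.

(1) The existence proof uses no Riccati equation, no adjoint process and no BMO
theory. It consists of Theorem \ref{T1} and Step 1 of Theorem \ref{T2}.

(2) The Malliavin hypothesis serves one purpose, which is to make $\kappa$
bounded. In particular the feedback coefficient is bounded, and admissibility is
immediate.

(3) A deviation of size $v$ and duration $\e$ lowers the cost by at most
$K|v|\e^{3/2}$, with $K$ independent of time and wealth.

(4) A solution of the Riccati system, with all the regularity asserted in
\cite{Wang}, is obtained by substitution.

The ingredients are not new. Choosing a terminal wealth and then replicating it
is the martingale method \cite{CH}. Change of num\'eraire is classical
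\cite{GER}; the bond is one of the two funds in the precommitted solution of
\cite{BP}, and, as we recall it, the Markovian analysis of \cite{BC1} also
handles stochastic interest rates by measuring wealth in bonds. For zero
interest rate, the form of our terminal wealth is the complete-market case of
the description in \cite{Cz}. The equation for $B$ appears, up to a constant
factor, in \cite{Wang}, where it is used to solve the first Riccati equation and
to bound the closed-loop flow. For the use of Malliavin derivatives to represent
and bound integrands, see \cite{OK,CN}. Our contribution is to combine these
ideas into a direct verification.

Section 2 fixes the notation and the two problems. Section 3 solves a control
problem that contains both, and then specializes the result. It also includes
Wang's sufficient condition for an arbitrary solution of the Riccati system
(Proposition \ref{P1}). There we only condense his duality argument, and nothing
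else depends on it. Section 4 concludes.

\section{Notation and formulation of the problems}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion and $(\cF_t)_{t\le T}$
its augmented filtration. (The Brownian filtration is implicit in \cite{Wang},
where BSDEs and Malliavin calculus are used.) We write $\E_t,\Var_t,\Cov_t$ for
moments conditional on $\cF_t$. Processes are real-valued and progressively
measurable, and $\|\cdot\|_\infty$ is the essential supremum in time and
$\omega$. For $p\ge2$ put
\begin{align*}
\cS^p&:=\Big\{X \text{ continuous}:\ \E\sup_{s\le T}|X(s)|^p<\infty\Big\},\\
\cH^p&:=\Big\{X:\ \E\Big(\int_0^T|X|^2ds\Big)^{p/2}<\infty\Big\},\qquad
\cL^p:=\Big\{X:\ \E\Big(\int_0^T|X|\,ds\Big)^{p}<\infty\Big\}.
\end{align*}
The letter $K$ denotes a deterministic constant that may change from line to
line.

The market consists of a bank account with interest rate $r$ and a stock with
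$dS=S(b\,ds+\sigma\,dW)$.

\medskip\noindent
(H0) The processes $r,b,\sigma$ are bounded, and $\sigma^2\ge\delta$ for a
constant $\delta>0$.
\medskip

Put $\beta:=b-r$ and $\theta:=\beta/\sigma$. If the amount $u$ is held in the
stock, wealth evolves by
\begin{equation}\label{wealth}
dX=(rX+\beta u)\,ds+\sigma u\,dW,\qquad X(0)=x.
\end{equation}
For a constant $\gamma$, the mean-variance cost at time $t$ is
\begin{equation}\label{cost}
J(u;t,X(t)):=\Var_t[X(T)]-\gamma\,\E_t[X(T)].
\end{equation}

Let $\Theta\in\cH^q$ for some $q>2$, and let $\varphi\in\cH^2$. Given $x\in\R$,
$0\le t<t+\e\le T$ and a bounded $\cF_t$-measurable $v$, let $X^*$ and
$X^{v,\e}$ be the states that start from $x$ under the feedback controls
\[
u^*=\Theta X^*+\varphi,\qquad
u^{v,\e}=\Theta X^{v,\e}+\varphi+v\mathbf 1_{[t,t+\e]}.
\]
The pair $(\Theta,\varphi)$ is \emph{admissible} if these controls always belong
to $\cH^2$; this is condition (H2) of \cite{Wang}. Both states then lie in
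$\cS^2$. With $\widehat X:=X^{v,\e}-X^*$, which vanishes on $[0,t]$, the change
in cost is
\begin{equation}\label{DJ}
\begin{aligned}
\Delta J&:=J(u^{v,\e};t,X^*(t))-J(u^*;t,X^*(t))\\
&\phantom{:}=\Var_t[\widehat X(T)]+2\Cov_t[X^*(T),\widehat X(T)]
-\gamma\,\E_t[\widehat X(T)].
\end{aligned}
\end{equation}

\begin{definition}[\cite{Wang}]\label{def}
An admissible pair $(\Theta,\varphi)$ is a \emph{closed-loop equilibrium
operator} if $\liminf_{\e\downarrow0}\Delta J/\e\ge0$ a.s.\ for all $x$, $t$ and
$v$ as above.
\end{definition}

In the variance hedging problem, a payoff $\xi$ is given with $\E|\xi|^k<\infty$
for some $k>2$. The control is called $\pi$, and the cost is
$\Var_t[\xi-X(T)]$. Write $\lambda(s):=\E_s\xi$ and $d\lambda=\zeta\,dW$, so that
$\lambda\in\cS^k$ and $\zeta\in\cH^k$. Then $Y:=X-\lambda$ satisfies
\begin{equation}\label{hedge}
dY=(rY+\beta\pi+r\lambda)\,ds+(\sigma\pi-\zeta)\,dW,\qquad Y(0)=x-\E\xi,
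\end{equation}
and the cost is $\Var_t[Y(T)]$. Definition \ref{def} is applied to the state $Y$
with $\gamma=0$.

We use two standard tools. The first concerns linear BSDEs. Define
\[
\Gamma(t):=\exp\Big(-\int_0^t\big(r+\tfrac12\theta^2\big)ds-\int_0^t\theta\,dW\Big).
\]
Under (H0), for $p\ge2$, $\eta\in L^p(\cF_T)$ and $f\in\cL^p$, the equation
\begin{equation}\label{lin}
dV=(rV+\theta Z+f)\,ds+Z\,dW,\qquad V(T)=\eta,
\end{equation}
has a unique solution $(V,Z)\in\cS^p\times\cH^p$ \cite[Theorem 4.2]{BDHPS}. If
$f=0$, then $\Gamma(t)V(t)=\E_t[\Gamma(T)\eta]$ \cite[Proposition 2.2]{EPQ}.

The second is elementary Malliavin calculus \cite[Sections 1.2 and 1.3]{Nualart}.
The derivative $D$ is a closed operator with domain $\D$, and it obeys the chain
rule for $C^1$ functions with bounded derivative. For adapted
$a\in L^2(0,T;\D)$, the integrals below belong to $\D$, and
\[
D_t\int_0^Ta\,ds=\int_t^TD_ta(s)\,ds,\qquad
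D_t\int_0^Ta\,dW=a(t)+\int_t^TD_ta(s)\,dW(s).
\]
Every $F\in\D$ satisfies the Clark--Ocone formula
$F=\E F+\int_0^T\E_t[D_tF]\,dW(t)$.

\section{Equilibrium strategies for the two problems}

\subsection{An auxiliary control problem}

Both problems are instances of the cost \eqref{cost} with the state equation
\begin{equation}\label{state}
dX=(rX+\beta u+l)\,ds+(\sigma u+h)\,dW,\qquad X(0)=x.
\end{equation}
Definition \ref{def} and identity \eqref{DJ} carry over unchanged.

\medskip\noindent
(H1) For some $p\ge2$, we have $h\in\cH^p$ and $l\in\cL^p$.
\medskip

In \cite{Wang} this is assumed for every $p>2$, in which case our conclusions
hold for every such $p$. With $z:=\sigma u+h$ and $f:=l-\theta h\in\cL^p$,
equation \eqref{state} takes the form of \eqref{lin}:
\begin{equation}\label{statez}
dX=(rX+\theta z+f)\,ds+z\,dW.
\end{equation}

Let $(B,N)$ solve \eqref{lin} with zero source term and terminal value $1$. Thus
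$B(t)=\E_t[\Gamma(T)/\Gamma(t)]$ is the bond price. Since
$\Gamma e^{\int_0^\cdot r\,ds}$ is a martingale,
$e^{-T\|r\|_\infty}\le B\le e^{T\|r\|_\infty}$. Put
\begin{equation}\label{bond}
\nu:=N/B,\qquad \kappa:=\theta-\nu,\qquad\text{so that}\qquad
dB=B\big[(r+\theta\nu)\,ds+\nu\,dW\big].
\end{equation}
When $\kappa$ is bounded, set
\[
m(s):=\frac\gamma2\int_0^s\kappa\,dW,
\]
let $(V,Z)\in\cS^p\times\cH^p$ solve \eqref{lin} with $f=l-\theta h$ and
$\eta=m(T)$, and define
\begin{equation}\label{feedback}
\Theta^*:=\frac{\nu}{\sigma},\qquad \varphi^*:=\frac{Z-\nu V-h}{\sigma}.
\end{equation}
Then $\Theta^*$ is bounded and $\varphi^*\in\cH^p$.

\begin{theorem}\label{T1}
Assume (H0) and (H1), and suppose that $\kappa$ is bounded. Then
$(\Theta^*,\varphi^*)$ is a closed-loop equilibrium operator. More precisely,
with $c:=(x-V(0))/B(0)$,
\[
X^*=V+cB\qquad\text{and}\qquad
\Delta J\ge-|\gamma|\,\|\sigma/B\|_\infty\|\kappa\|_\infty^2\,|v|\,\e^{3/2}.
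\]
\end{theorem}

\begin{proof}
\emph{Step 1. The state.} Apply the control $u=\Theta^*X+\varphi^*+w$, where $w$
is a bounded process. Then $z=Z+\nu(X-V)+\sigma w$. Subtracting \eqref{lin} from
\eqref{statez} gives
\[
d(X-V)=(X-V)\big[(r+\theta\nu)\,ds+\nu\,dW\big]+\sigma w\,(\theta\,ds+dW).
\]
The homogeneous part is the equation of $B$. Variation of constants therefore
yields
\begin{equation}\label{explicit}
X=V+B\Big[c+\int_0^\cdot\frac{\sigma w}{B}\,(\kappa\,ds+dW)\Big].
\end{equation}
Hence $X\in\cS^p$ and $u\in\cH^p$, so the pair is admissible.

\emph{Step 2. The cost.} Take $w=0$ and $w=v\mathbf 1_{[t,t+\e]}$ in
\eqref{explicit}. With $a:=v\sigma/B$, we get
\[
X^*(T)=c+m(T),\qquad \widehat X(T)=I+A,\qquad
I:=\int_t^{t+\e}a\,dW,\quad A:=\int_t^{t+\e}a\kappa\,ds.
\]
We have $\E_tI=0$, and the It\^o isometry gives $2\Cov_t[m(T),I]=\gamma\,\E_tA$.
These terms cancel in \eqref{DJ}, which leaves
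\[
\Delta J=\Var_t[I+A]+2\Cov_t[m(T),A]
=\Var_t[I+A]+\gamma\,\E_t\Big[A\int_t^{t+\e}\kappa\,dW\Big].
\]
The second equality holds because $m$ is a martingale and $A$ is
$\cF_{t+\e}$-measurable. The variance is nonnegative, while
$|A|\le|v|\,\|\sigma/B\|_\infty\|\kappa\|_\infty\,\e$ and
$\E_t|\int_t^{t+\e}\kappa\,dW|\le\|\kappa\|_\infty\sqrt\e$. This proves the
bound.
\end{proof}

The boundedness of $\kappa$ will follow from Wang's last hypothesis.

\medskip\noindent
(H3) For $s\in[0,T]$ we have $r(s),\theta(s)\in\D$, and
$|D_tr(s)|+|D_t\theta(s)|\le K$ for $t,s\in[0,T]$.
\medskip

To state the main theorem in full, we recall the system of \cite{Wang}. With the
abbreviation $g_i:=\beta P_i+\sigma\Lambda_i$, it reads
\begin{equation}\label{Ric}
\left\{\begin{aligned}
dP_1&=-\big[2rP_1+2g_1\Theta+\sigma^2\Theta^2P_1\big]ds+\Lambda_1dW,\\
dP_2&=-\big[rP_2+g_2\Theta\big]ds+\Lambda_2dW,\\
dP_3&=-\big[g_2\varphi+P_2l+\Lambda_2h\big]ds+\Lambda_3dW,\\
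dP_4&=-\big[rP_4+g_4\Theta+g_1\varphi+P_1l+\Lambda_1h
      +\sigma\Theta P_1(\sigma\varphi+h)\big]ds+\Lambda_4dW,\\
&\hspace{-1.5em}P_1(T)=2,\quad P_2(T)=1,\quad P_3(T)=0,\quad P_4(T)=-\gamma,
\end{aligned}\right.
\end{equation}
coupled through
\begin{equation}\label{coupling}
\sigma^2P_1\Theta=2P_2g_2-g_1,\qquad
\sigma P_1(\sigma\varphi+h)=2P_3g_2-g_4.
\end{equation}
The regularity required of a solution is
\begin{equation}\label{reg}
\left\{\begin{aligned}
&(P_i,\Lambda_i)\in\cS^p\times\cH^p\ \ (1\le i\le4),\qquad
P_1>0,\qquad P_1,\ 1/P_1,\ P_2\ \text{bounded},\\
&\sup_{s\in[t,T]}\E_t|\Lambda_2(s)|^2<\infty\ \text{ a.s., for each }t\in[0,T].
\end{aligned}\right.
\end{equation}

\begin{theorem}[Main theorem]\label{T2}
Assume (H0), (H1) and (H3).

(i) The process $\kappa$ is bounded. Consequently the pair
$(\Theta^*,\varphi^*)$ of \eqref{feedback} is a closed-loop equilibrium operator,
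with $\Theta^*$ bounded and $\varphi^*\in\cH^p$.

(ii) System \eqref{Ric}--\eqref{coupling} has a solution satisfying \eqref{reg}
for which $(\Theta,\varphi)=(\Theta^*,\varphi^*)$. For this solution,
$\Lambda_1$ and $\Lambda_2$ are bounded, and
\begin{equation}\label{forms}
\begin{gathered}
P_1=2P_2^2,\qquad \Lambda_1=4P_2\Lambda_2,\qquad
\Theta^*=-\frac{\Lambda_2}{\sigma P_2},\\
\varphi^*=-\frac{2P_2\Lambda_3}{\sigma P_1}
-\frac{\beta\Phi+\sigma\Psi+\sigma P_1h}{\sigma^2P_1}.
\end{gathered}
\end{equation}
Here $(\Phi,\Psi):=-\gamma(P_2,\Lambda_2)$ solves
$d\Phi=-[(r+\beta\Theta^*)\Phi+\sigma\Theta^*\Psi]ds+\Psi\,dW$ with
$\Phi(T)=-\gamma$.
\end{theorem}

\begin{proof}
\emph{Step 1. Proof of (i).} Write $\Gamma(T)=e^{-G}$. By (H0) and (H3), we have
$G\in\D$ and
\[
D_tG=\theta(t)+\int_t^T\big(D_tr(s)+\theta(s)D_t\theta(s)\big)ds
+\int_t^TD_t\theta(s)\,dW(s).
\]
All the integrands here and in the definition of $\Gamma$ are bounded, so
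\begin{equation}\label{moments}
\E_t|D_tG|^4\le K,\qquad \E_t\big[(\Gamma(T)/\Gamma(t))^4\big]\le K.
\end{equation}
It follows that $\Gamma(T)\in\D$ and $D_t\Gamma(T)=-\Gamma(T)D_tG$. Indeed, apply
the chain rule to $\psi_n(y)=(e^y+1/n)^{-1}$, note that
$|\psi_n(y)|,|\psi_n'(y)|\le e^{-y}$, and let $n\to\infty$ by dominated
convergence.

By It\^o's formula, the martingale $\Gamma(t)B(t)=\E_t\Gamma(T)$ has differential
$-\Gamma B\kappa\,dW$. Comparison with the Clark--Ocone formula gives
\[
\kappa(t)=\frac1{B(t)}\,\E_t\Big[\frac{\Gamma(T)}{\Gamma(t)}\,D_tG\Big]
\qquad\text{a.e.}
\]
This is bounded, by \eqref{moments} and the Cauchy--Schwarz inequality. We fix a
bounded version of $\kappa$ and apply Theorem \ref{T1}.

\emph{Step 2. Proof of (ii).} Put $y:=Z-\nu V=\sigma\varphi^*+h$, and define
\begin{equation}\label{dict}
\begin{aligned}
P_2&:=1/B, & \Lambda_2&:=-\nu P_2,\\
P_1&:=2P_2^2, & \Lambda_1&:=-2\nu P_1,\\
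P_3&:=m-P_2V, & \Lambda_3&:=\tfrac\gamma2\kappa-P_2y,\\
P_4&:=P_2(2P_3-\gamma),\qquad & \Lambda_4&:=-\nu P_4+2P_2\Lambda_3.
\end{aligned}
\end{equation}
The terminal conditions and \eqref{reg} hold because $B,1/B,\nu$ are bounded and
$(V,Z)\in\cS^p\times\cH^p$. It\^o's formula gives $dP_i=-F_i\,ds+\Lambda_i\,dW$,
where
\begin{align*}
F_2&=(r+\nu\kappa)P_2, & F_1&=(2r+2\nu\kappa-\nu^2)P_1,\\
F_3&=P_2(\kappa y+f), & F_4&=(r+\nu\kappa)P_4+P_1(\kappa y+f)+2\nu P_2\Lambda_3.
\end{align*}
These are the four brackets in \eqref{Ric}, as one sees by inserting
$\sigma\Theta^*=\nu$ and
\begin{gather*}
g_1=\sigma(\kappa-\nu)P_1,\qquad g_2=\sigma\kappa P_2,\qquad
g_4=\sigma(\kappa P_4+2P_2\Lambda_3),\\
\kappa\sigma\varphi^*+l-\nu h=\kappa y+f.
\end{gather*}
The same identities give \eqref{coupling}:
\[
2P_2g_2-g_1=\sigma\nu P_1,\qquad
2P_3g_2-g_4=\sigma P_2(\gamma\kappa-2\Lambda_3)=\sigma P_1y.
\]
The equation for $\Phi$ is $-\gamma$ times the equation for $P_2$. Finally,
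\eqref{forms} is read off from \eqref{dict}. Since
$\beta\Phi+\sigma\Psi=-\gamma\sigma\kappa P_2$, its last formula is the
definition of $\Lambda_3$ solved for $\varphi^*$.
\end{proof}

Theorem \ref{T2} contains Theorem 3.2 of \cite{Wang} together with the
equilibrium property. In \cite{Wang} that property is deduced from a sufficient
condition, Theorem 3.1 there, which applies to any solution of the system and
does not assume (H3). We have not needed it. We include a condensed version of
its duality proof, so that all four theorems of \cite{Wang} are covered.

\begin{proposition}\label{P1}
Assume (H0) and (H1). Suppose that \eqref{Ric}, \eqref{coupling} and \eqref{reg}
hold, and that $(\Theta,\varphi)$ is admissible. Then $(\Theta,\varphi)$ is a
closed-loop equilibrium operator.
\end{proposition}

\begin{proof}
Put $M:=P_2X^*+P_3$ and $Q:=P_1X^*+P_4$; both lie in $\cS^2$. By It\^o's formula
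$M$ has no drift, so $M(s)=\E_sX^*(T)$. Likewise, with
$U:=\Lambda_1X^*+P_1(\sigma u^*+h)+\Lambda_4$,
\[
dQ=-\big[rQ+(\beta Q+\sigma U)\Theta\big]ds+U\,dW,\qquad Q(T)=2X^*(T)-\gamma.
\]
This is the linear equation that $(P_2,\Lambda_2)$ also solves. Moreover,
\eqref{coupling} gives $\beta Q+\sigma U=2g_2M$. Let
$w:=v\mathbf 1_{[t,t+\e]}$. Since
$d\widehat X=r\widehat X\,ds+(\Theta\widehat X+w)(\beta\,ds+\sigma\,dW)$, the
product $(Q-2M(t)P_2)\widehat X$ has drift $2g_2(M-M(t))w$ on $[t,T]$. Both
factors have square-integrable suprema and the drift is integrable, so the local
martingale part is a martingale. Taking $\E_t$ and using \eqref{DJ}, we find
\[
\Delta J=\Var_t[\widehat X(T)]+2v\,\E_t\int_t^{t+\e}g_2(s)\big(M(s)-M(t)\big)ds.
\]
The last term is at most
\[
2|v|\,\e\,\Big(\sup_{s\in[t,T]}\E_t|g_2(s)|^2\Big)^{1/2}
\big(\E_t|M(t+\e)-M(t)|^2\big)^{1/2}
\]
in absolute value. This is $o(\e)$ a.s., by \eqref{reg} and conditional dominated
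convergence.
\end{proof}

\subsection{Equilibrium investment in the mean-variance problem}

Take $l=h=0$, so that (H1) holds for every $p$. The system used for this problem
in \cite{Wang} is
\begin{equation}\label{MVsys}
\left\{\begin{aligned}
d\sP_i&=-\big[r\sP_i+(\beta\sP_i+\sigma\sL_i)\Theta^*\big]ds+\sL_i\,dW,
\qquad i=1,2,\\
d\sP_3&=-(\beta\sP_1+\sigma\sL_1)\varphi^*ds+\sL_3\,dW,\qquad
(\sP_1,\sP_2,\sP_3)(T)=(1,-\gamma,0),\\
\Theta^*&=-\frac{\sL_1}{\sigma\sP_1},\qquad
\varphi^*=-\frac{2\sigma\sP_1\sL_3+\beta\sP_2+\sigma\sL_2}{2\sigma^2\sP_1^2}.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{T3}
Under (H0) and (H3), system \eqref{MVsys} has a solution for which
$(\Theta^*,\varphi^*)$ is a closed-loop equilibrium operator of the
mean-variance problem. The process $\Theta^*$ is bounded, $\varphi^*\in\cH^p$ for
every $p\ge2$, and
\[
X^*(T)=\frac{x-V(0)}{B(0)}+\frac\gamma2\int_0^T\kappa\,dW.
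\]
\end{theorem}

\begin{proof}
Apply Theorems \ref{T1} and \ref{T2}. For $(\sP_i,\sL_i)$, $i=1,2,3$, take
$(P_2,\Lambda_2)$, $(\Phi,\Psi)$ and $(P_3,\Lambda_3)$, in this order.
\end{proof}

\begin{remark}
The formula $X^*=V+cB$ explains the dependence on initial wealth observed in
\cite{Wang}. Additional capital goes into the bond, and replicating the bond
requires the stock whenever $\nu\ne0$. If $r$ is deterministic, then $\nu=0$ and
$\kappa=\theta$. In that case $\Theta^*=0$, and Theorem \ref{T1} applies without
(H3). If $\theta$ is deterministic as well, then $Z=\frac\gamma2\theta B$, and we
recover the strategy $u^*(s)=\frac{\gamma\beta(s)}{2\sigma(s)^2}e^{-\int_s^Tr}$
of \cite{BC1}.
\end{remark}

\subsection{Equilibrium hedging in the variance hedging problem}

By \eqref{hedge}, we now have $l=r\lambda$, $h=-\zeta$ and $\gamma=0$, and (H1)
holds with $p=k$. The corresponding system in \cite{Wang} is
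\begin{equation}\label{Hsys}
\left\{\begin{aligned}
d\sP_1&=-\Big[r\sP_1-\theta\sL_1-\frac{\sL_1^2}{\sP_1}\Big]ds+\sL_1\,dW,
& \sP_1(T)&=1,\\
d\sP_2&=\Big[\Big(\theta+\frac{\sL_1}{\sP_1}\Big)\sL_2
-\sP_1(r\lambda+\theta\zeta)\Big]ds+\sL_2\,dW, & \sP_2(T)&=0,\\
\Theta^*&=-\frac{\sL_1}{\sigma\sP_1},\qquad
\varphi^*=-\frac{\sL_2}{\sigma\sP_1}+\frac\zeta\sigma.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{T4}
Assume (H0), (H3) and $\E|\xi|^k<\infty$ for some $k>2$. Then \eqref{Hsys} has a
solution for which $(\Theta^*,\varphi^*)$ is a closed-loop equilibrium operator
for the state equation \eqref{hedge}, with $\Theta^*$ bounded and
$\varphi^*\in\cH^k$. Under the equilibrium policy
$\pi^*=\Theta^*Y^*+\varphi^*$, the hedging error $\xi-X^*(T)$ is constant.
\end{theorem}

\begin{proof}
Apply Theorem \ref{T2}, and take $(\sP_1,\sL_1)=(P_2,\Lambda_2)$ and
$(\sP_2,\sL_2)=(P_3,\Lambda_3)$. Here $f=r\lambda+\theta\zeta$,
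$\Lambda_3=-P_2y$ and $\kappa=\theta+\Lambda_2/P_2$. The expressions for $F_2$,
$F_3$ and $y$ then give \eqref{Hsys}. Since $m=0$, Theorem \ref{T1} shows that
$Y^*(T)=X^*(T)-\xi$ is constant.
\end{proof}

\begin{remark}
In \cite[Theorem 3.4]{Wang} the policy is printed as $\Theta^*X^*+\varphi^*$. We
read $X^*$ there as the state of the auxiliary problem, that is, as $Y^*$, since
this is what the reduction to \eqref{hedge} gives. In terms of the tradable
wealth, the policy is $\Theta^*X^*+(\varphi^*-\Theta^*\lambda)$.
\end{remark}

\section{Concluding remark}

Under (H0), (H1) and (H3), the equilibrium of \cite{Wang} is a replicating
portfolio plus a constant number of zero-coupon bonds. The nonlinear terms of the
Riccati system arise from writing this portfolio in terms of $1/B$. Our argument
depends on the completeness of the market, both for the bond and for the claim
$m(T)$. It does not address incomplete markets or the uniqueness of closed-loop
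equilibria.

\end{document}
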